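\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Close}{\textsc{Close}}
\newcommand{\Find}{\textsc{Find}}

\begin{document}

\title{Error and Size Guarantees for Top-Down Matrix-Vector Multiplication With MTBDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error and Size Guarantees for MTBDD Multiplication}
\institute{}
\maketitle

\begin{abstract}
Multi-terminal binary decision diagrams (MTBDDs) with floating-point leaves are kept small by merging values that differ by at most a threshold $\delta$. Brand, Quist, van Dijk and Laarman showed that, for $n$ state variables, this adds up to $\delta2^{n+1}$ to each entry of a matrix-vector product. We give a different multiplication algorithm, which merges whole sub-vectors from the top down and uses exact integers of polynomial length internally. For every even $p\geq4$, its merging error is at most $6p\delta2^{n/p}$ for arbitrary inputs, and at most $4n\delta^{1-2/p}$ for probabilistic and quantum systems. Its output has no more nodes than any MTBDD that is entrywise within $\delta$ of the exact product. For fixed $p$, it runs in time polynomial in the input size and this optimal size. Under Gap-ETH, the degree $O(p)$ of this polynomial is optimal up to a constant factor among deterministic algorithms. When $\delta$ is instead a Euclidean tolerance, a randomized variant achieves, with probability at least $1/2$, a merging error of $O(\sqrt n\,\delta)$ on arbitrary inputs and a corresponding guarantee on the width of each level.
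\end{abstract}

\section{Introduction}
A probabilistic or quantum system with $n$ Boolean state variables is described by a vector of length $2^n$, and one step of the system multiplies this vector by a matrix. Decision diagrams (DDs), such as multi-terminal binary decision diagrams (MTBDDs)~\cite{fujita}, often make such steps feasible because they store equal sub-vectors only once. Rounding destroys these equalities. DD packages therefore identify leaf values that lie within a merging threshold $\delta$ of each other.

Brand, Quist, van Dijk and Laarman~\cite{brand} determined how much accuracy this can cost. Their main theorem bounds the error in each entry of $y=MV$, as computed by the standard recursive algorithm, by
\begin{equation}\label{eq:old}
(n+1)\varepsilon C+\delta2^{n+1}+O(\varepsilon^2)+O(\delta\varepsilon2^n),
\end{equation}
where $\varepsilon$ is the machine precision and $C=\max_i\sum_j|M_{i,j}V_j|$. They also showed that the term $\delta2^{n+1}$ is tight up to a factor two, already for quantum systems. That algorithm thus needs an exponentially small threshold in order to be stable, in the sense that its error grows polynomially in $n$.

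Less is known about the compression that $\delta$ is meant to provide. The parameter choices in~\cite{brand} are only heuristic as far as the number of nodes is concerned. Quist, Coopmans and Laarman~\cite{quist} recently obtained size bounds for Clifford+$T$ circuits by using exact algebraic weights. They point out that tolerance-based methods lack bounds on the number of nodes in terms of the tolerance, and that~\eqref{eq:old} covers a single gate only.

In this paper, we reduce the error in~\eqref{eq:old} exponentially and prove a size guarantee at the same time. Since the $\delta$ term is tight for the recursive algorithm, we have to change the algorithm. The recursive algorithm merges each of the $2^{n+1}-1$ products and partial sums behind an output entry. We merge only sub-vectors of the final product, which we compare without constructing them, so that an entry is affected by $O(n)$ merges. Our benchmark for the size is $S_\delta$, the smallest number of nodes of an MTBDD whose entries are all within $\delta$ of those of $y$.

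We prove the following, where $p\geq4$ is any fixed even integer.
\begin{enumerate}
\item For arbitrary $M$ and $V$, one can compute an MTBDD with at most $S_\delta$ nodes and componentwise error at most $\varepsilon C+6p\delta2^{n/p}$, in time polynomial in the input size and $S_\delta$ (Theorem~\ref{thm:main}).
\item For probabilistic and quantum systems, the same algorithm has error at most $\varepsilon+4n\delta^{1-2/p}$. It is therefore stable with a \emph{constant} threshold (Corollary~\ref{cor:pq}).
\item If the tolerance $\delta$ is measured in the Euclidean norm, a randomized variant has merging error $O(\sqrt n\,\delta)$ on arbitrary inputs, and no level of its output is wider than in a given MTBDD within that tolerance. Both hold with probability at least $1/2$ (Theorem~\ref{thm:l2}).
\item For the entrywise tolerance, little room is left. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm with a running time as in item~1 has merging error $\delta2^{n^{1-\alpha}}$ for a constant $\alpha>0$. Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent of our running time is optimal up to a constant factor (Theorem~\ref{thm:hard}).
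\end{enumerate}
Our algorithms store floating-point numbers in the leaves, but use exact integers of polynomial length in auxiliary tables. Exact arithmetic alone does not explain the gain. We give quantum instances on which the recursive algorithm, free of rounding errors and for any $\delta$, either has error $1$ or creates superpolynomially many leaves (Proposition~\ref{prop:sep}).

We close with an analytical case study of circuit simulation. For arbitrary gates, polynomially many bits of precision suffice to keep every computed state accurate and no larger than the MTBDD of the exact state.

\section{Preliminaries}
This section fixes notation and describes the earlier work on which we build.

\subsection{MTBDDs}
We index vectors by strings in $\{0,1\}^n$. For a prefix $a\in\{0,1\}^k$, the sub-vector $z_{|a}$ consists of the entries of $z$ whose index begins with $a$. The \emph{width} $w_k(z)$ is the number of distinct sub-vectors $z_{|a}$ with $a\in\{0,1\}^k$. The variable order $x_0\prec\dots\prec x_{n-1}$ is fixed throughout. The reduced MTBDD of $z$ has one leaf for each distinct entry, and one $x_k$-node for each distinct $z_{|a}$ with $a\in\{0,1\}^k$ and $z_{|a0}\neq z_{|a1}$. We denote its number of nodes by $\size(z)$. Then
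\[
\max_k w_k(z)\leq\size(z)\leq\textstyle\sum_{k=0}^n w_k(z).
\]

For matrices, row and column variables alternate. We write $M_{|a,u}$ for the block with row prefix $a$ and column prefix $u$ of equal length $k$, and $w_k(M)$ for the number of distinct such blocks. We write $e_0=(1,0,\dots,0)^\intercal$, and $[P]\in\{0,1\}$ for the truth value of $P$.

\subsection{Merging in DDs}
The \emph{recursive algorithm} analyzed in~\cite{brand} evaluates
\begin{equation}\label{eq:rec}
(MV)_{|i}=M_{|i,0}V_{|0}+M_{|i,1}V_{|1}\qquad(i=0,1)
\end{equation}
by building an MTBDD for each of the four smaller products and adding them in pairs. Every scalar result passes through a function \textsc{MakeLeaf}, which replaces it by a stored value within distance $\delta$ if there is one.

Other ways to trade accuracy for size include grouping leaves into ranges~\cite{apricodd}, removing nodes with a small contribution~\cite{hillmich}, and replacing nodes by similar ones~\cite{yan}. These methods shrink a diagram that has already been built. In optimization, Choi et al.~\cite{choi} merge nearby states during the construction, keep the exact state of one representative, and add up the errors along a path. Our first algorithm has the same outline. To our knowledge, none of these works compares its output with the smallest diagram within a given tolerance.

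\subsection{Implicit Representations of the Product}
The product of two MTBDDs is a matrix product state, or tensor train, of polynomial size. Vinkhuijzen, Coopmans and Laarman~\cite{kcmap} convert a matrix product state into an equivalent edge-valued DD in time polynomial in the input and output, using inner products to recognize sub-vectors that have occurred before. This is the closest precedent for our algorithms, and the case $\delta=0$ is essentially their argument.

Estimating a maximum by even moments is a known technique~\cite{barvinok}, and related power iterations are used to find the largest entry of a low-rank tensor~\cite{grasedyck}. Finding an extreme entry exactly is NP-hard~\cite{sidiropoulos}. The factor $\sqrt n$ in Theorem~\ref{thm:l2} parallels the quasi-optimality of tensor-train truncation~\cite{oseledets}, from which we borrow an orthogonality argument.

\section{Error Analysis}
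We first specify the model and the algorithms. We then state the bounds, show where their limits lie, and derive choices for $\delta$. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Framework}
\begin{enumerate}
\item Error model:
\begin{enumerate}
\item As in~\cite{brand}, the inputs $M$ and $V$ are taken to be exact. They may be real or complex, and we compare the output $\hat y$ with $y=MV$.
\item Storing a value $v$ in a leaf yields $\fl(v)=v(1+\theta)$ with $|\theta|\leq\varepsilon$. Concretely, real and imaginary parts are rounded to the nearest number with $b\geq3$ significant bits, so that $\varepsilon=2^{-b}$. There is no overflow or underflow.
\item Auxiliary calculations use exact integers, whose length we account for.
\end{enumerate}
\item Parameterization:
\begin{enumerate}
\item $n\geq1$ is the number of state variables, and $\delta\geq0$ is the threshold.
\item $L$ is the word length of the input: $\delta$ and the real and imaginary parts of all leaves are integer multiples of $2^{-L}$ of absolute value at most $2^L$.
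\item $r=\max_k w_k(M)w_k(V)$, which is at most $\size(M)\size(V)$.
\item $S_\delta=\min\{\size(z):\norm{z-y}_\infty\leq\delta\}$. The algorithms are not given $S_\delta$.
\end{enumerate}
\end{enumerate}

\subsection{Top-Down Multiplication}
Both algorithms select, for each level $k$, a set $A_k\subseteq\{0,1\}^k$ of representative prefixes. These become the nodes of the output. The $i$-edge of $a\in A_k$ points to a prefix $\nxt(a,i)\in A_{k+1}$ whose sub-vector of $y$ resembles $y_{|ai}$.

Algorithm~\ref{alg:top} uses the following test. For prefixes $a,a'$ of equal length, put $d=y_{|a}-y_{|a'}$ and define
\begin{equation}\label{eq:close}
\Close(a,a')\quad\Longleftrightarrow\quad\norm{d}_p^p\leq(2\delta)^2\norm{d}_{p-2}^{p-2}.
\end{equation}
The test accepts whenever all entries of the two sub-vectors agree up to $2\delta$, regardless of their length. In particular, $\delta$ remains an absolute threshold on individual entries. Both sides of~\eqref{eq:close} can be computed from $M$ and $V$ without building $y$ (Lemma~\ref{lem:tables}).

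\begin{algorithm}[t]
\caption{Top-down multiplication with an entrywise tolerance.}\label{alg:top}
$A_0\gets\{\text{empty string}\}$\;
\For{$k=0$ \KwTo $n-1$}{
  $A_{k+1}\gets\emptyset$\;
  \ForEach{$a\in A_k$}{
    $\nxt(a,0)\gets\Find(a0)$\;
    \lIf{$\Close(a0,a1)$}{$\nxt(a,1)\gets\nxt(a,0)$}
    \lElse{$\nxt(a,1)\gets\Find(a1)$}
  }
}
give each $a\in A_n$ the leaf value $\fl(y_a)$\;
\Return the reduced diagram, in which only identical leaves are shared\;
\BlankLine
$\Find(x)$: return some $x'\in A_{k+1}$ with $\Close(x,x')$; if there is none, insert $x$ into $A_{k+1}$ and return $x$\;
\end{algorithm}

In the Euclidean norm, the cost of a merge depends on how many paths it affects. Algorithm~\ref{alg:l2} therefore records the number $\lambda(a)$ of paths that reach $a$, and clusters the candidates for the next level with these weights. Replacing a cluster by its mean could create a sub-vector that needs more nodes than any member of the cluster. Replacing it by a fixed member could copy the noise in that member to many paths. We choose a \emph{random} member, which preserves the total squared noise in expectation. We assume that uniformly random integers from a given range can be drawn.

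\begin{algorithm}[t]
\caption{Top-down multiplication with a Euclidean tolerance.}\label{alg:l2}
$A_0\gets\{\text{empty string}\}$, with weight $\lambda=1$\;
\For{$k=0$ \KwTo $n-1$}{
  $X\gets\{ai:a\in A_k,\ i\in\{0,1\}\}$, with weights $\mu(ai)=\lambda(a)$\;
  partition $X$ using Lemma~\ref{lem:cluster}, and set $A_{k+1}\gets\emptyset$\;
  \ForEach{part $K$}{
    draw $x\in K$ with probability $\mu(x)/\mu(K)$\;
    insert $x$ into $A_{k+1}$, with $\lambda(x)\gets\mu(K)$\;
    $\nxt(a,i)\gets x$ for all $ai\in K$\;
  }
}
give each $a\in A_n$ the leaf value $\fl(y_a)$\;
\Return the reduced diagram, in which only identical leaves are shared\;
\end{algorithm}

\subsection{Error and Size Bounds}
Our main result holds for all matrices and vectors.

\begin{theorem}\label{thm:main}
Let $p\geq4$ be even. Given $\delta$ and MTBDDs for a $2^n\times2^n$ matrix $M$ and a vector $V$, Algorithm~\ref{alg:top} returns an MTBDD for a vector $\hat y$ such that $\size(\hat y)\leq S_\delta$ and, for both $q=1$ and $q=2$,
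\[
\norm{\hat y-y}_\infty\leq\varepsilon\norm{y}_\infty+\min\Bigl\{6p\,\delta\,2^{n/p},\ 4n\,\delta^{1-q/p}\norm{y}_q^{q/p}\Bigr\}.
\]
It performs $O(n(2r)^pS_\delta^2)$ arithmetic operations on integers of $O(p(n+L))$ bits.
\end{theorem}

Compared with~\eqref{eq:old}, the factor $2^{n+1}$ becomes $O(2^{n/p})$, there are no higher-order terms, and the size of the output is controlled. The rounding term is also smaller, since $\norm{y}_\infty\leq C$. This last gain is simply the result of rounding once.

In probabilistic systems $\norm{y}_1=1$, and in quantum systems $\norm{y}_2=1$. The exponential factor then disappears.

\begin{corollary}[probabilistic and quantum systems]\label{cor:pq}
If $M$ is column stochastic and $V$ is a probability distribution, Algorithm~\ref{alg:top} has componentwise error at most $\varepsilon+4n\delta^{1-1/p}$. If $M$ is unitary and $V$ is a quantum state, the error is at most $\varepsilon+4n\delta^{1-2/p}$. In both cases the output has at most $S_\delta$ nodes.
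\end{corollary}

Stored inputs are usually normalized only approximately. Theorem~\ref{thm:main} covers this case as well, through the factor $\norm{y}_q^{q/p}$.

For a Euclidean tolerance, we obtain a bound that is both linear in $\delta$ and sublinear in $n$, without any normalization. The price is that the output is compared with fewer diagrams, since $\norm{z-y}_2\leq\delta$ is a stronger requirement than $\norm{z-y}_\infty\leq\delta$.

\begin{theorem}\label{thm:l2}
Let $M$ and $V$ be arbitrary, and fix any $z$ with $\norm{z-y}_2\leq\delta$. With probability at least $1/2$, Algorithm~\ref{alg:l2}, which is not given $z$, has all of the following properties.
\begin{enumerate}
\item $\norm{\hat y-y}\leq\varepsilon\norm{y}+96\sqrt n\,\delta$, both for $\norm{\cdot}=\norm{\cdot}_2$ and for $\norm{\cdot}=\norm{\cdot}_\infty$.
\item $w_k(\hat y)\leq w_k(z)$ for all $k$. In particular, $\size(\hat y)\leq(n+1)\size(z)$.
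\item Its running time is polynomial in $n$, $L$, $r$ and $\size(z)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:values} evaluates the bounds at the threshold $\delta=10^{-15}$ that is recommended in~\cite{brand} for double precision.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{0.45em}
\caption{The $\delta$ terms of the error bounds for $\delta=10^{-15}$ and $p=4$, to two digits. The last column refers to a Euclidean tolerance.}\label{tab:values}
\begin{tabular}{r|c|ccc|c}
 & & \multicolumn{3}{c|}{Theorem~\ref{thm:main}} & \\
$n$ & bound \eqref{eq:old} & arbitrary & quantum & probabilistic & Theorem~\ref{thm:l2}\\\hline
20 & $2.1\cdot10^{-9}$ & $7.7\cdot10^{-13}$ & $7.7\cdot10^{-13}$ & $7.7\cdot10^{-13}$ & $4.3\cdot10^{-13}$\\
40 & $2.2\cdot10^{-3}$ & $2.5\cdot10^{-11}$ & $2.5\cdot10^{-11}$ & $2.5\cdot10^{-11}$ & $6.1\cdot10^{-13}$\\
60 & $2.3\cdot10^{3}$ & $7.9\cdot10^{-10}$ & $7.9\cdot10^{-10}$ & $7.9\cdot10^{-10}$ & $7.4\cdot10^{-13}$\\
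100 & $2.5\cdot10^{15}$ & $8.1\cdot10^{-7}$ & $8.1\cdot10^{-7}$ & $2.2\cdot10^{-9}$ & $9.6\cdot10^{-13}$\\
200 & $3.2\cdot10^{45}$ & $2.7\cdot10^{1}$ & $2.5\cdot10^{-5}$ & $4.5\cdot10^{-9}$ & $1.4\cdot10^{-12}$
\end{tabular}
\end{table}

\subsection{Adversarial Instances}
One might hope to obtain similar guarantees from the recursive algorithm by raising the precision and tuning $\delta$. The following extension of the Hadamard example of~\cite{brand} rules this out.

\begin{proposition}\label{prop:sep}
Suppose that the leaf table initially holds $0$ and the input leaves, and that \textsc{MakeLeaf} returns a nearest stored value whenever one is within $\delta$. For infinitely many $n$, there are a unitary $M$ and a quantum state $V$ with $r=O(1)$ and $MV=e_0$ such that the following holds. For every $\delta\geq0$ and every precision $b\geq n$, the recursive algorithm has error $1$ or creates $2^{\Omega(n/\log n)}$ leaves. For every $\delta<1/2$, Algorithm~\ref{alg:top} with $p=4$ returns $e_0$ in polynomial time.
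\end{proposition}

Next we ask whether the merging error in Theorem~\ref{thm:main} could be lowered to $\delta\cdot\mathrm{poly}(n)$. Call a deterministic algorithm \emph{$c$-efficient} if it returns an MTBDD in time $O(N^c)$, where $N=\size(M)+\size(V)+n+L+S_\delta$. Algorithm~\ref{alg:top} is $O(p)$-efficient.

We use Gap-ETH~\cite{dinur,mr} in the following form. There are constants $\kappa,\beta,\Delta>0$ such that no deterministic algorithm with running time $O(2^{\kappa v})$ distinguishes, among 3-CNF formulas with $v$ variables and at most $\Delta v$ clauses, the satisfiable ones from those in which every assignment violates at least a fraction $\beta$ of the clauses.

\begin{theorem}\label{thm:hard}
Consider guarantees of the form $\norm{\hat y-y}_\infty\leq\norm{y}_\infty/8+E$ for all sufficiently large $n$. The following statements hold even if the inputs are restricted to probabilistic systems, or to quantum systems.
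\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, there are no constants $c$ and $\alpha\in(0,1)$ for which a $c$-efficient algorithm achieves $E=\delta2^{n^{1-\alpha}}$.
\item Under Gap-ETH, there are constants $c_0,p_0>0$ such that, for all $p\geq p_0$, no $c_0p$-efficient algorithm achieves any of $E=6p\delta2^{n/p}$, $E=4n\delta^{1-1/p}$ or $E=4n\delta^{1-2/p}$.
\end{enumerate}
\end{theorem}

\subsection{Parameter Suggestions}
To keep the merging error below $\eta$, the bound~\eqref{eq:old} asks for $\delta\leq\eta2^{-n-1}$. By Corollary~\ref{cor:pq}, Algorithm~\ref{alg:top} only needs
\[
\delta\leq\Bigl(\frac{\eta}{4n}\Bigr)^{p/(p-1)}\ \text{(probabilistic)},\qquad
\delta\leq\Bigl(\frac{\eta}{4n}\Bigr)^{p/(p-2)}\ \text{(quantum)}.
\]
For Theorem~\ref{thm:l2}, it suffices that $\delta\leq\eta/(96\sqrt n)$.

The size guarantee tells us how large $\delta$ should be. If $M$ and $V$ are rounded versions of ideal data with product $z$, then any $\delta\geq\norm{MV-z}_\infty$ ensures that Algorithm~\ref{alg:top} returns at most $\size(z)$ nodes.

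\section{Case Study: Circuit Simulation}
In a gate-by-gate simulation, the input to each multiplication carries the errors of all previous steps. The last observation lets us absorb these errors by increasing the threshold from one gate to the next.

\begin{corollary}\label{cor:circuit}
Let $U_1,\dots,U_m$ be all unitary or all column stochastic, let $\psi_0=e_0$, and let $\psi_t=U_t\psi_{t-1}$. For $0<\eta<1$, put
\[
b=(2n+7)m+\lceil\log_2(1/\eta)\rceil,\qquad \delta_t=2^{\,n+2+(2n+7)(t-1)-b}.
\]
Suppose we are given MTBDDs $\hat U_t$ of word length $O(b)$ whose entries are within $2^{-b}$ of those of $U_t$. Let $\hat\psi_0=e_0$, and let $\hat\psi_t$ be the output of Algorithm~\ref{alg:top} on $\hat U_t$ and $\hat\psi_{t-1}$, with $p=4$, threshold $\delta_t$ and $b$-bit leaves. Then, for all $t\leq m$,
\[
\size(\hat\psi_t)\leq\size(\psi_t)\qquad\text{and}\qquad\norm{\hat\psi_t-\psi_t}_\infty\leq\eta .
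\]
The total running time is polynomial in $n$, $m$, $\log(1/\eta)$, $\max_t\size(\hat U_t)$ and $\max_t\size(\psi_t)$.
\end{corollary}

With these parameters, numerical errors never enlarge the diagram of a state. The gates need no algebraic structure, so the corollary applies to the arbitrary rotation angles in the phase estimation and W-state circuits studied in~\cite{brand}. Unlike the results of~\cite{quist}, it does not bound the size of the exact diagrams themselves.

\section{Conclusion}
\paragraph{Summary.}
The error term $\delta2^{n+1}$ comes from merging partial sums. Merging sub-vectors of the final product reduces it to $O(\delta2^{n/p})$ for every fixed even $p\geq4$, and to $O(n\delta^{1-2/p})$ for probabilistic and quantum systems. The output is no larger than any MTBDD within the threshold. Under Gap-ETH, the resulting trade-off between error and deterministic running time is optimal up to a constant factor in the exponent.

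\paragraph{Future Work.}
Our results are theoretical, and we have not implemented the algorithms. Tables with $r^4$ entries will be expensive on wide diagrams, so Algorithm~\ref{alg:l2}, whose tables have $r^2$ entries, may be the better starting point in practice. We do not know whether it can be derandomized, or whether the precision in Corollary~\ref{cor:circuit} must grow linearly with $m$. Another open direction is to extend the size guarantees to edge-valued DDs.

\appendix
\section{Proofs}\label{sec:proofs}
We first show how sub-vectors of $y$ are compared. We then analyze the two algorithms and construct the adversarial instances.

\subsection{Comparing sub-vectors}
\begin{lemma}\label{lem:tables}
Let $p\geq2$ be even. After $O(n(2r)^p)$ operations of preprocessing, each prefix $a$ can be represented by a vector $c_a$ of at most $r$ integers, such that
\begin{enumerate}
\item $c_{a0}$ and $c_{a1}$, or $y_a$ if $a$ has length $n$, are obtained from $c_a$ in $O(r)$ operations;
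\item for prefixes $a,a'$ of equal length, $\norm{y_{|a}-y_{|a'}}_p^p$ is obtained from $c_a$ and $c_{a'}$ in $O(pr^p)$ operations.
\end{enumerate}
All operations are exact and involve integers of $O(p(n+L))$ bits.
\end{lemma}
\begin{proof}
Let $P_k$ be the set of pairs $s=(B,W)$, where $B$ is a block of $M$ and $W$ is a sub-vector of $V$, both at level $k$. Such a pair is stored as two node pointers, and $|P_k|\leq r$. Put $f_s=BW$ and $s[i,j]=(B_{|i,j},W_{|j})\in P_{k+1}$. By~\eqref{eq:rec},
\begin{equation}\label{eq:split}
(f_s)_{|i}=f_{s[i,0]}+f_{s[i,1]}.
\end{equation}
For $a\in\{0,1\}^k$, let $c_a(s)$ be the number of $u\in\{0,1\}^k$ with $(M_{|a,u},V_{|u})=s$. Then
\[
y_{|a}=\sum_{s\in P_k}c_a(s)f_s,\qquad c_{ai}(s')=\sum_{(s,j):\,s[i,j]=s'}c_a(s).
\]
At level $n$, each $f_s$ is a product of two leaves. This proves the first claim.

For $s_1,\dots,s_p\in P_k$, define
\[
G_k(s_1,\dots,s_p)=\sum_{x\in\{0,1\}^{n-k}}\ \prod_{h\leq p/2}f_{s_h}(x)\prod_{h>p/2}\overline{f_{s_h}(x)}.
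\]
The table $G_n$ is computed directly. Splitting on the first bit of $x$ and expanding with~\eqref{eq:split} gives
\[
G_k(s_1,\dots,s_p)=\sum_{i\in\{0,1\}}\ \sum_{j\in\{0,1\}^p}G_{k+1}(s_1[i,j_1],\dots,s_p[i,j_p]).
\]
All tables are therefore obtained in $O(n(2r)^p)$ operations. With the real vector $c=c_a-c_{a'}$, we have
\[
\norm{y_{|a}-y_{|a'}}_p^p=\sum_{s_1,\dots,s_p\in P_k}c(s_1)\cdots c(s_p)\,G_k(s_1,\dots,s_p),
\]
which proves the second claim.

Finally, $|f_s(x)|\leq2^{n+2L+1}$ and $\sum_s|c(s)|\leq2^{n+1}$. Hence every intermediate value has modulus $2^{O(p(n+L))}$. Its real and imaginary parts are integer multiples of $2^{-2pL}$, so it can be stored in $O(p(n+L))$ bits.\qed
\end{proof}

\begin{lemma}\label{lem:close}
Let $p\geq4$ be even, let $a,a'\in\{0,1\}^k$, and let $d=y_{|a}-y_{|a'}$. If $\norm{d}_\infty\leq2\delta$, then $\Close(a,a')$ holds. If $\Close(a,a')$ holds, then for $q\in\{1,2\}$,
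\[
\norm{d}_\infty\leq\tau_k:=\min\bigl\{2\delta\,2^{(n-k)/p},\ 2\delta^{1-q/p}\norm{y}_q^{q/p}\bigr\}.
\]
\end{lemma}
\begin{proof}
The first claim follows by comparing the two sums in~\eqref{eq:close} term by term. The second is immediate if $\delta=0$, so let $\delta>0$. Put
\[
\phi(s)=\sum_{x:\,d_x\neq0}\bigl(|d_x|/2\delta\bigr)^s .
\]
The function $\phi$ is convex, and~\eqref{eq:close} says that $\phi(p)\leq\phi(p-2)$. By convexity, $\phi(p-2)\leq\phi(s)$ for all $s\leq p-2$. For these $s$ we obtain
\[
\bigl(\norm{d}_\infty/2\delta\bigr)^p\leq\phi(p)\leq\phi(s).
\]
It remains to note that $\phi(0)\leq2^{n-k}$, and that $\phi(q)=(\norm{d}_q/2\delta)^q\leq(\norm{y}_q/\delta)^q$ because $\norm{d}_q\leq2\norm{y}_q$.\qed
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:top}}
For both algorithms, let $\rho(a)\in A_k$ be the node that a prefix $a\in\{0,1\}^k$ reaches before the final reduction. That is, $\rho$ fixes the empty string and $\rho(ai)=\nxt(\rho(a),i)$. The output satisfies $\hat y_x=\fl(y_{\rho(x)})$.

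\begin{proof}[of Theorem~\ref{thm:main} and Corollary~\ref{cor:pq}]
\emph{Size.} Choose $z$ with $\norm{z-y}_\infty\leq\delta$ and $\size(z)=S_\delta$. The triangle inequality and Lemma~\ref{lem:close} give
\begin{equation}\label{eq:complete}
z_{|a}=z_{|a'}\quad\Longrightarrow\quad\Close(a,a').
\end{equation}
The relation $\Close$ is symmetric, and by the definition of $\Find$ it fails for any two distinct members of $A_k$. The map $a\mapsto z_{|a}$ is therefore injective on $A_k$. In particular, $|A_k|\leq w_k(z)\leq S_\delta$, and $\hat y$ has at most as many leaves as $z$.

Every $x_k$-node of the reduced output comes from some $a\in A_k$ with $\nxt(a,0)\neq\nxt(a,1)$. For such an $a$, the test $\Close(a0,a1)$ failed, so $z_{|a0}\neq z_{|a1}$ by~\eqref{eq:complete}. Thus $z_{|a}$ is an $x_k$-node of the reduced MTBDD of $z$. By injectivity, $\hat y$ has at most as many $x_k$-nodes as $z$. Summing over the levels gives $\size(\hat y)\leq S_\delta$.

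\emph{Error.} For $a\in A_{k-1}$, the prefixes $ai$ and $\nxt(a,i)$ are linked by at most two successful tests. By Lemma~\ref{lem:close},
\begin{equation}\label{eq:step}
\norm{y_{|ai}-y_{|\nxt(a,i)}}_\infty\leq2\tau_k.
\end{equation}
Fix an index $x=x_0\cdots x_{n-1}$, and let $v_k$ be the entry of $y$ at the index $\rho(x_0\cdots x_{k-1})\,x_k\cdots x_{n-1}$. Then $v_0=y_x$ and $\fl(v_n)=\hat y_x$, while~\eqref{eq:step} gives $|v_k-v_{k-1}|\leq2\tau_k$. Since $v_n$ is an entry of $y$,
\[
|\hat y_x-y_x|\leq\varepsilon\norm{y}_\infty+2\sum_{k=1}^n\tau_k .
\]
The second expression for $\tau_k$ bounds the last term by $4n\delta^{1-q/p}\norm{y}_q^{q/p}$. The first expression bounds it by
\[
4\delta\sum_{h=0}^{n-1}2^{h/p}\leq\frac{4\delta\,2^{n/p}}{2^{1/p}-1}\leq\frac{4p}{\ln2}\,\delta\,2^{n/p}\leq6p\,\delta\,2^{n/p}.
\]

\emph{Cost.} Level $k$ uses at most $|A_k|(1+2|A_{k+1}|)=O(S_\delta^2)$ tests. Lemma~\ref{lem:tables}, applied with $p$ and with $p-2$, gives the stated operation count.

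The corollary follows by taking $q=1$ and $q=2$, respectively.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:circuit}]
Put $\varepsilon=2^{-b}$ and $E_t=2^{(2n+7)t}\varepsilon$, so that $\varepsilon\leq E_t\leq\eta$ and $\delta_t=2^{n+2}E_{t-1}$. We show by induction that $\norm{\hat\psi_t-\psi_t}_\infty\leq E_t$. This is clear for $t=0$.

For the step, let $y=\hat U_t\hat\psi_{t-1}$. Then
\[
y-\psi_t=\hat U_t(\hat\psi_{t-1}-\psi_{t-1})+(\hat U_t-U_t)\psi_{t-1}.
\]
The entries of $\hat U_t$ have modulus at most $2$, and those of $\psi_{t-1}$ at most $1$. Hence $\norm{y-\psi_t}_\infty\leq2^n(2E_{t-1}+\varepsilon)\leq\delta_t$. Theorem~\ref{thm:main} now gives $\size(\hat\psi_t)\leq S_{\delta_t}\leq\size(\psi_t)$ and
\[
\norm{\hat\psi_t-\psi_t}_\infty\leq\delta_t+\varepsilon(1+\delta_t)+24\cdot2^{n/4}\delta_t\leq2^{n+5}\delta_t=E_t .
\]

Rounding an integer multiple of $2^{-L}$ to $b$ significant bits yields another such multiple. Moreover, all entries of $\hat\psi_t$ have modulus at most $2$. The word length therefore stays $O(mb)$, and the time bound follows from Theorem~\ref{thm:main}.\qed
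\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:l2}}
Let $X$ be a set of prefixes of equal length, with positive integer weights $\mu$ of total at most $2^n$. For a nonempty $K\subseteq X$, let $\bar y_K$ be the $\mu$-weighted mean of the vectors $y_{|x}$ with $x\in K$, and put $\operatorname{var}(K)=\sum_{x\in K}\mu(x)\norm{y_{|x}-\bar y_K}_2^2$. For every vector $g$ we have the standard identity
\begin{equation}\label{eq:var}
\sum_{x\in K}\mu(x)\norm{y_{|x}-g}_2^2=\operatorname{var}(K)+\mu(K)\norm{g-\bar y_K}_2^2 ,
\end{equation}
which also underlies the use of random cluster centers in~\cite{inaba}. We set $T=800\delta^2$.

The next lemma is the usual single-swap local search for clustering~\cite{arya}, analyzed as in~\cite{gupta}. We include the proof because we need an explicit constant and exponentially large weights.

\begin{lemma}\label{lem:cluster}
Given the squared distances between the vectors $y_{|x}$ with $x\in X$, a deterministic algorithm finds, in time polynomial in $|X|$, $n$ and $L$, a partition of $X$ with $\sum_K\operatorname{var}(K)\leq T$. If there are vectors $g_1,\dots,g_h$ with
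\begin{equation}\label{eq:promise}
\sum_{x\in X}\mu(x)\min_i\norm{y_{|x}-g_i}_2^2\leq4\delta^2,
\end{equation}
then the partition has at most $h$ parts.
\end{lemma}
\begin{proof}
For a list $\Gamma$ of members of $X$, possibly with repetitions, put
\[
\cost(\Gamma)=\sum_{x\in X}\mu(x)\min_{x'\in\Gamma}\norm{y_{|x}-y_{|x'}}_2^2 .
\]
The algorithm works in rounds $h=1,2,\dots$. Round $h$ starts from any list of length $h$. While the cost exceeds $T$, it looks for a replacement of one list entry that multiplies the cost by at most $1-1/(10h)$. It makes this replacement if one exists, and otherwise moves to the next round. Once the cost is at most $T$, it partitions $X$ by nearest list entry and discards empty parts. By~\eqref{eq:var}, this partition has $\sum_K\operatorname{var}(K)\leq T$. Costs are integer multiples of $2^{-4L}$ and at most $2^{O(n+L)}$, so round $h$ makes $O(h(n+L))$ replacements.

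We show that the algorithm stops no later than round $h$ if~\eqref{eq:promise} holds. This also bounds the running time, since~\eqref{eq:promise} always holds for $h=|X|$.

Group $X$ by nearest $g_i$, and take from each group the member nearest to the mean of the group. By~\eqref{eq:var}, this member serves its group $K$ at cost at most $2\operatorname{var}(K)$, and the variances sum to at most $4\delta^2$. We obtain a list $\Omega$ of length $h$ with $\cost(\Omega)\leq8\delta^2$. Let $\Gamma$ be a list of length $h$ with $\cost(\Gamma)>T\geq100\cost(\Omega)$. We must exhibit a good replacement.

Let $\pi$ map each position of $\Omega$ to the position of a nearest entry of $\Gamma$. We pair every position $o$ of $\Omega$ with a position $c$ of $\Gamma$ such that $\pi^{-1}(c)\subseteq\{o\}$. If $o$ is the only preimage of $\pi(o)$, we take $c=\pi(o)$. If $R$ positions of $\Omega$ remain, then at most $R/2$ positions of $\Gamma$ have several preimages, so at least $R/2$ have none. We pair the remaining positions with these, using each at most twice.

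For $x\in X$, let $c(x)$ and $o(x)$ be positions of nearest entries in $\Gamma$ and $\Omega$, at distances $\gamma_x$ and $\omega_x$. For a pair $(o,c)$, replace the entry of $\Gamma$ at $c$ by the entry of $\Omega$ at $o$. The new distance from $x$ to the list is bounded as follows.
\begin{itemize}
\item If $o(x)=o$, it is at most $\omega_x$.
\item If $o(x)\neq o$ and $c(x)=c$, then $\pi(o(x))\neq c$. The entry at $\pi(o(x))$ is within $\omega_x+\gamma_x$ of the entry at $o(x)$, so the new distance is at most $2\omega_x+\gamma_x$.
\item Otherwise, it is at most $\gamma_x$.
\end{itemize}
Each $x$ falls under the first case for exactly one pair, and under the second for at most two. By the Cauchy--Schwarz inequality, the changes in cost for the $h$ pairs sum to at most
\begin{align*}
&\sum_x\mu(x)\bigl(\omega_x^2-\gamma_x^2+2(4\omega_x^2+4\omega_x\gamma_x)\bigr)\\
&\qquad\leq9\cost(\Omega)+8\sqrt{\cost(\Omega)\cost(\Gamma)}-\cost(\Gamma)\leq-0.11\cost(\Gamma).
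\end{align*}
One of these replacements thus multiplies the cost by at most $1-1/(10h)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:l2}]
The partition that produces $A_k$ is determined by the random choices that produced $A_1,\dots,A_{k-1}$. We write $\mathbb E_{k-1}$ for the expectation conditioned on those choices.

\emph{Size and time.} Define
\[
\Phi_k=\sum_{a\in A_k}\lambda(a)\norm{(y-z)_{|a}}_2^2 ,
\]
so that $\Phi_0\leq\delta^2$. If $X$ is the set of candidates formed from $A_k$, splitting every sub-vector into its halves gives
\begin{equation}\label{eq:phi}
\sum_{x\in X}\mu(x)\norm{y_{|x}-z_{|x}}_2^2=\Phi_k .
\end{equation}
A candidate $x\in K$ is selected with probability $\mu(x)/\mu(K)$ and then receives weight $\mu(K)$. Hence $\mathbb E_k\Phi_{k+1}=\Phi_k$. By the maximal inequality for nonnegative martingales, $\max_k\Phi_k\leq4\delta^2$ holds with probability at least $3/4$.

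On this event, \eqref{eq:phi} shows that the $w_{k+1}(z)$ sub-vectors of $z$ at level $k+1$ satisfy~\eqref{eq:promise}. Lemma~\ref{lem:cluster} then gives $w_k(\hat y)\leq|A_k|\leq w_k(z)$ for all $k$. The running time follows from Lemma~\ref{lem:cluster} and from Lemma~\ref{lem:tables} with $p=2$.

\emph{Error.} Define $y^{(k)}$ by $y^{(k)}_{|a}=y_{|\rho(a)}$ for all $a\in\{0,1\}^k$. Then $y^{(0)}=y$, and $\hat y$ is the entrywise rounding of $y^{(n)}$. The vector $y^{(k)}$ lies in the subspace
\[
\mathcal U_k=\{g:\ g_{|a}=g_{|a'}\text{ for all }a,a'\in\{0,1\}^k\text{ with }\rho(a)=\rho(a')\}.
\]
Since $\rho(a)=\rho(a')$ implies $\rho(ai)=\rho(a'i)$ for both $i$, we have $\mathcal U_k\subseteq\mathcal U_{k-1}$. The subspace $\mathcal U_k$ depends on the partition that produces $A_k$, but not on the representatives drawn from it. Let $\Pi_k$ be the orthogonal projection onto $\mathcal U_k$, and write $y^{(k)}-y^{(k-1)}=\zeta_k+\xi_k$ with
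\[
\zeta_k=\Pi_ky^{(k-1)}-y^{(k-1)},\qquad\xi_k=y^{(k)}-\Pi_ky^{(k-1)}.
\]

Each candidate $x$ of length $k$ equals $\rho(a)i$ for exactly $\mu(x)$ prefixes $ai$. Let $K$ be the part containing $x$, and let $x_K$ be its representative. At each of these prefixes, the sub-vectors of $y^{(k-1)}$, $\Pi_ky^{(k-1)}$ and $y^{(k)}$ are $y_{|x}$, $\bar y_K$ and $y_{|x_K}$, respectively. It follows that
\[
\norm{\zeta_k}_2^2=\mathbb E_{k-1}\norm{\xi_k}_2^2=\sum_K\operatorname{var}(K)\leq T,\qquad\mathbb E_{k-1}\xi_k=0 .
\]

We have $\zeta_k\in\mathcal U_{k-1}\cap\mathcal U_k^\perp$, so the $\zeta_k$ are pairwise orthogonal in every run. Thus $\norm{\sum_k\zeta_k}_2\leq\sqrt{nT}$. The $\xi_k$ are martingale differences, so $\mathbb E\norm{\sum_k\xi_k}_2^2\leq nT$. By Markov's inequality, $\norm{\sum_k\xi_k}_2\leq2\sqrt{nT}$ with probability at least $3/4$. In that case,
\[
\norm{y^{(n)}-y}_\infty\leq\norm{y^{(n)}-y}_2\leq3\sqrt{800n}\,\delta\leq85\sqrt n\,\delta .
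\]
In either norm, rounding adds at most $\varepsilon\norm{y^{(n)}}\leq\varepsilon\norm{y}+85\varepsilon\sqrt n\,\delta$. Since $\varepsilon\leq1/8$, the total error is at most $\varepsilon\norm{y}+96\sqrt n\,\delta$.

The two events hold simultaneously with probability at least $1/2$.\qed
\end{proof}

\subsection{An instance for the recursive algorithm}
\begin{proof}[of Proposition~\ref{prop:sep}]
Let $k$ be odd, and let $\nu_1<\dots<\nu_k$ be the first $k$ odd primes. Let $\ell$ be the least odd integer with $2^{\ell-1}>\nu_k$, and put $t_h=2^{\ell-1}-\nu_h$, which is odd and positive. Then $n=k\ell+1$ is even, $n\geq4$, and $k=\Omega(n/\log n)$.

Split an index of $n-1$ bits into $\ell$-bit integers $j_1,\dots,j_k$, and let $D$ be the diagonal matrix with entries $\prod_h(-1)^{[j_h<t_h]}$. Let $H$ be the Hadamard gate and $G=H^{\otimes(n-1)}$. Define
\[
M=\begin{pmatrix}G&0\\0&GD\end{pmatrix}(H\otimes I)=\frac1{\sqrt2}\begin{pmatrix}G&G\\GD&-GD\end{pmatrix},\qquad V=2^{-n/2}(1,\dots,1)^\intercal .
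\]
Then $M$ is unitary, its entries are $\pm2^{-n/2}$, and $MV=e_0$. A block of $M$ at a given level is determined by the first row bit, a sign, and the three-valued status of the current comparison of $j_h$ with $t_h$. Hence $r\leq12$.

Every scalar product formed by the recursive algorithm equals $\pm2^{-n}$. If $\delta\geq2^{-n}$, the nearest stored value is $0$ and lies within the threshold. All products become $0$, so the output is the zero vector and the error is $1$.

If $\delta<2^{-n}$, then all products, partial sums and stored values are integer multiples of $2^{-n}$ in $[-1,1]$. They are represented exactly because $b\geq n$, and distinct ones are never merged. The algorithm therefore builds the exact MTBDD of
\[
M_{|1,0}V_{|0}=2^{-n}\,W_1\otimes\dots\otimes W_k,\qquad W_h(i)=\sum_{j\in\{0,1\}^\ell}(-1)^{i\cdot j+[j<t_h]},
\]
where $i\cdot j$ is the inner product of bit strings. We have $W_h(0\cdots00)=2^\ell-2t_h=2\nu_h$, and $W_h(0\cdots01)=-2$ because $t_h$ is odd. For every $J\subseteq\{1,\dots,k\}$, the vector thus has an entry of modulus $2^{k-n}\prod_{h\in J}\nu_h$. These $2^k$ values are distinct.

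Finally, two distinct sub-vectors of $e_0$ at the same level differ by $1$ in a single entry. For $\delta<1/2$, the test~\eqref{eq:close} therefore accepts only equal sub-vectors, and Algorithm~\ref{alg:top} returns $e_0$. Its running time is polynomial because $S_\delta\leq n+2$.\qed
\end{proof}

\subsection{Instances for all efficient algorithms}
\begin{proof}[of Theorem~\ref{thm:hard}]
Both parts use the same reduction.

\emph{The reduction.} Let $F(x,j)\in\{0,1\}$, where $x\in\{0,1\}^m$ and $j\in\{0,1\}^\ell$ with $m$ and $\ell$ even. Suppose that $F$ is given by a layered ordered binary decision diagram of width $W$, in some order of these $m+\ell$ bits. Put $g(x)=2^{-\ell}\sum_jF(x,j)$. For an integer $t\geq2$, we want to distinguish the \emph{yes} case $\max_xg(x)=1$ from the \emph{no} case $\max_xg(x)\leq2^{-t}$.

We keep the variable order and append a flag bit $f$, so that $n=m+\ell+1$. The probabilistic instance has $\sigma=2^{-m}$ and
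\begin{align*}
V_{(x,j,f)}&=2^{-m-\ell}\,[f=0],\\
M_{(x',j',f'),(x,j,f)}&=[x'=x]\,[j'=0]\,[f'=f\oplus F(x,j)].
\end{align*}
The quantum instance has $\sigma=2^{-m/2}$ and
\begin{align*}
V_{(x,j,f)}&=2^{-(m+\ell)/2}\,[f=0],\\
M_{(x',j',f'),(x,j,f)}&=[x'=x]\,2^{-\ell/2}(-1)^{j\cdot j'}\,[f'=f\oplus F(x,j)].
\end{align*}
The first matrix has a single $1$ in each column. The second is a permutation followed by Hadamard gates on $j$, and is therefore unitary.

To evaluate either matrix, it suffices to remember the current node of $F$, a factor in $\{0,1,-1\}$, and one pending row bit. So $\size(M)=O(nW)$, and $M$ can be built in time polynomial in $nW$. Also $\size(V)=3$. We set $\delta=\sigma2^{-t}$, so that $L=n+t$ suffices.

Direct calculation shows that, in both instances, $\norm{y}_\infty\leq\sigma$ and
\[
y_{(x,j,0)}+y_{(x,j,1)}=\sigma[j=0],\qquad|y_{(x,j,1)}|\leq y_{(x,0,1)}=\sigma g(x).
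\]
In the no case, $y$ is thus entrywise within $\delta$ of the vector $\sigma[j=0][f=0]$, and hence $S_\delta\leq n+2$.

Now suppose that a $c$-efficient algorithm has a guarantee with $E\leq\sigma/8$ on these instances. Its total error is then at most $\sigma/4$. We run it for the time that it is allowed when $S_\delta\leq n+2$, and answer yes if it does not finish. If it finishes, we traverse its output, and answer yes exactly if some entry with $f=1$ has modulus greater than $\sigma/2$. In the no case, it finishes, and all these entries have modulus at most $\sigma2^{-t}+\sigma/4\leq\sigma/2$. In the yes case, if it finishes, one of them has modulus at least $3\sigma/4$. We have decided the problem in time
\begin{equation}\label{eq:time}
O\bigl((nW+t)^{O(1+c)}\bigr),
\end{equation}
where the constant in the exponent is absolute.

In both parts we start from a 3-CNF formula with an even number $v$ of variables. By repeating clauses, we make the number of clauses $2^h$ with $h$ even. This increases that number by a factor of at most four.

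\emph{Part 1.} Put $B=2^h(v+h)+1$, $t=(2B)^{\lceil1/\alpha\rceil}$ and $k=t2^h$. Let $x$ consist of $k$ assignments $x^1,\dots,x^k$, and let $j$ consist of $k$ clause indices $j^1,\dots,j^k$. Set $F(x,j)=1$ exactly if $x^i$ satisfies clause $j^i$ for every $i$. In the order $j^1,x^1,j^2,x^2,\dots$, the width is $O(2^h)$.

If the formula is satisfiable, then $\max g=1$. Otherwise, $\max g\leq(1-2^{-h})^k\leq2^{-t}$. Since $n\leq tB$, we have $n^{1-\alpha}\leq t^{1-\alpha}B\leq t/2\leq t-3$. Hence $E=\sigma2^{-t}2^{n^{1-\alpha}}\leq\sigma/8$. By~\eqref{eq:time}, a $c$-efficient algorithm would decide 3-SAT in polynomial time.

\emph{Part 2.} Start from a Gap-ETH instance. After the repetition of clauses, every assignment to an unsatisfiable instance violates at least a fraction $\beta/4$ of them.

We amplify this gap by walks on an expander, as in~\cite{afwz}, and use two standard facts~\cite[Theorems 8.2 and 3.6]{hlw}. First, on every square number of vertices there is an explicit $8$-regular graph whose nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8<1$. Second, if these eigenvalues of a regular graph have modulus at most $\theta$, then a random walk of $s$ steps from a uniform vertex stays inside a set of density $\varrho$ with probability at most $(\varrho+\theta)^s$. Taking a power of the first graph, we get a $2^d$-regular graph on the $2^h$ clauses with $\theta\leq\beta/8$, where $d$ depends only on $\beta$.

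Choose an even constant $K$ with $(1-\beta/8)^K\leq1/2$, and put $t=\lceil8v/p\rceil$. Let $x$ be one assignment, so that $m=v$. Let $j$ encode a walk of $Kt$ steps, so that $\ell=h+dKt$ is even. Set $F(x,j)=1$ exactly if $x$ satisfies all clauses on the walk. Then $\max g=1$ for satisfiable formulas, and $\max g\leq(1-\beta/8)^{Kt}\leq2^{-t}$ otherwise. We read $j$ first, and then record which clauses of the walk have been satisfied while reading $x$. This gives width
\[
W\leq2^{\ell}\,2^{Kt+1}=O(v)\cdot2^{O(v/p)},
\]
with constants independent of $p$.

For $p$ above a suitable constant and large $v$, we have $n\leq2v$ and $2\leq t\leq v$. Hence $2^{-2v}\leq\delta\leq1$, and each of $2^{n/p}$, $\delta^{-1/p}$ and $\delta^{-2/p}$ is at most $2^{4v/p}$. All three choices of $E$ therefore satisfy
\[
E\leq\max\{6p,8v\}\cdot\sigma\,2^{-8v/p}\,2^{4v/p}\leq\sigma/8
\]
once $v$ is large enough. By~\eqref{eq:time}, a $c_0p$-efficient algorithm would solve the gap problem in time $2^{O((c_0+1/p)v)}\,\mathrm{poly}(v)$, where the constant in the exponent depends on neither $p$ nor $c_0$. For small $c_0$ and large $p_0$ this is $O(2^{\kappa v})$, which contradicts Gap-ETH.\qed
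\end{proof}

\end{document}
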